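# Signal injection and rotor inertia for model-free position estimation of synchronous machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Position estimation by signal injection normally relies on rotor saliency and, under load, on a saturation model. This paper proves that in principle neither is needed. The machine is described by an unknown analytic energy function, with arbitrary saturation and space harmonics, and its torque depends on the currents at every rotor position. The inertia, voltage drop and load are also unknown, the last two being smooth. With an injected signal of high enough order and small period $\varepsilon$, one estimator recovers the rotor displacement up to a constant factor, standstill included. The error is $\mathcal O(\varepsilon)$ uniformly in time, provided currents, speed and voltages stay bounded and the current noise is below a high power of $\varepsilon$. For a sinusoidal permanent-magnet motor started at zero current, the absolute angle is recovered. We deduce a model-free position controller, valid when the demanded torque avoids the critical values of the torque map.

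## I. Introduction

A sensorless drive must infer the rotor position from its voltages and currents. This is hardest at standstill, where the linearized motor is unobservable if the load is unknown [2]. The standard remedy is to inject a high-frequency voltage and read the position in the rotor saliency [3]. Cross-saturation [4] and space harmonics [5] distort this reading. Jebai, Malrait, Martin and Rouchon [1] showed by averaging that injection measures the Hessian of the magnetic energy. They recovered the angle by comparing this Hessian with a previously identified model, and observed errors of up to $70^\circ$ when saturation was ignored.

Their analysis led to the theory of virtual measurements [6], [7]. Exploiting these measurements requires a model, as do general results on output feedback with probing inputs [8]. Several methods reduce the prior knowledge for particular motors: low-frequency injection in the absence of saliency [9], online compensation of the load-dependent error [10], direct fitting of the current ellipse [11], and sensorless identification of flux maps [12]. The recent estimator [13] needs no parameter, but its analysis concerns an unsaturated non-salient motor at nonzero speed. We know of no published guarantee for a machine whose energy function is wholly unknown.

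This paper makes two contributions. The first is an estimator that contains no motor parameter and does not drift, for every analytic machine whose torque depends on the currents at each position (Theorem 1 and Proposition 1). The second is a position controller that is given only the current limit, under a condition on the demanded torque (Theorem 2). Both are asymptotic results. They require smooth loads, very accurate current samples and an injection of high enough order and frequency, and in general they treat the displacement up to a constant factor.

Two ideas drive the proof. By reciprocity, the tiny rotor motion caused by the injection lets one differentiate measured quantities with respect to the unmeasured position. A finite memory of these derivatives then prevents errors from accumulating. Several ingredients are borrowed. The demodulation rests on Chen–Fliess expansions [14] and the idea of universal inputs [15]. Reading a metric from input-output data is familiar for gradient systems [16]. The memory resembles the keyframes of visual mapping [17], and its error bound is the counting argument behind the Morse–Sard theorem [18]. The current limiter is a funnel-type gain [19].

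Section II sets up the model and a nondegeneracy property. Section III builds the estimator, Section IV closes the loop, and Section V discusses the limits of the results.

## II. An energy-based model for the general synchronous machine

### A. Notations

The machine has $p$ independent currents, and $d:=p+1$. We write $M_\theta$ for the plane rotation of angle $\theta$ and $\mathcal K:=M_{\pi/2}$. Vector fields act as differential operators, with $[X,Y]:=XY-YX$. The parameter $\varepsilon$ is always taken small enough. Constants in $\mathcal O(\cdot)$ depend neither on $\varepsilon$ nor on time.

### B. Energy-based model

In stator coordinates the machine obeys, see [20],

$$\frac{d\psi}{dt}=u-r(t,\theta,\psi),\qquad J\frac{d\omega}{dt}=T(\theta,\psi)-\tau(t,\theta,\omega),\qquad \frac{d\theta}{dt}=\omega,\tag{1}$$

$$i=\partial_\psi H(\theta,\psi),\qquad T=-\partial_\theta H(\theta,\psi).\tag{2}$$

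Here $u,i,\psi\in\mathbb R^p$ are the voltage, current and total flux, $H$ is the magnetic energy, $T$ the torque, $\tau$ the load and $J>0$ the inertia. The voltage drop $r$ is usually $Ri$, but it may include thermal drift or a smooth inverter error. Only $u$ and samples of $i$ are available. We assume throughout that:

- $H$ is smooth on an open set $\mathcal D$, both being $2\pi$-periodic in $\theta$;
- $(\theta,\psi)\mapsto(\theta,i)$ is a diffeomorphism from $\mathcal D$ onto $\mathbb R\times B$, where $B$ is an open ball centered at $0$;
- $r$ and $\tau$ are smooth, and they and each of their derivatives are bounded uniformly in $t,\theta$ when $i,\omega$ range over compact sets.

We write $\psi=\Psi(\theta,i)$ for the inverse map. The matrix $G:=\partial_\psi i$ is symmetric and invertible. We fix a current limit $I>0$ smaller than the radius of $B$, and set $\mathcal Z:=\{|i|\le I\}\subset\mathcal D$.

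The model covers permanent-magnet, reluctance and stepper machines. It excludes rotor currents, eddy currents and hysteresis.

A position $\theta_0$ is *dead* if $T(\theta_0,\cdot)$ is constant. At such a position the currents have no effect on the torque.

### C. The sinusoidal PMSM

The Permanent-Magnet Synchronous Motor (PMSM) of [1] is the case $p=2$ with

$$H=\mathcal H(M_\theta^T\psi-\phi_m),\qquad \Psi(\theta,0)=M_\theta\phi_m,\qquad \phi_m=(\lambda,0)^T,\quad\lambda>0,$$

constant factors being absorbed in $J$ and $\tau$. We call such a machine *sinusoidal*, whatever $\mathcal H$ is. Differentiating $i(\theta+\mu,M_\mu\psi)=M_\mu i(\theta,\psi)$ at $\mu=0$ gives

$$\partial_\theta i+G\mathcal K\psi=\mathcal Ki.\tag{3}$$

Equivalently $\partial_\theta i=-G\mathcal KM_\theta\Phi$, where $\Phi$ is the vector governing first-order observability in [1]. At zero current $\partial_\psi T=-\partial_\theta i=G\mathcal KM_\theta\phi_m\ne0$, so no position is dead.

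### D. Regular machines

Let $\kappa:=\pm\sqrt J$, with a sign to be chosen later, and set

$$q:=\kappa\bigl(\theta-\theta(0)\bigr),\qquad v:=\kappa\omega,\qquad z:=(q,\psi)\in\mathbb R^d.$$

Then $\dot v=-\partial_qH-\tau/\kappa$. From now on $q$ replaces $\theta$ as a variable. For $k\ge1$ define the vectors

$$\Lambda:=(\partial_\psi^\alpha H)_{1\le|\alpha|\le k},\qquad b:=\partial_q\Lambda,\qquad S:=(\partial_q^j\partial_\psi^\alpha i)_{j+|\alpha|\le k}.$$

The machine is *$k$-regular* if:

- (R1) $b\ne0$ on $\mathcal Z$;
- (R2) the Jacobian $DS$ is injective on $\mathcal Z$;
- (R3) $\Psi$ has a period $P>0$ in $q$ such that two points of $\mathcal Z$ with the same $S$ differ by an integer multiple of $(P,0)$.

**Proposition 1.** *If $H$ is real analytic and no position is dead, the machine is $k$-regular for all large $k$.*

*Proof.* The properties $b(z)\ne0$, "$DS(z)$ is injective" and $S(z)\ne S(z')$ are open and persist when $k$ increases. On a compact set it is therefore enough to obtain each of them pointwise for some $k$. Recall that $\mathcal Z$ is compact modulo the period.

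If $b(z)=0$ for every $k$, then $T(q,\cdot)$ is constant by analyticity and the position is dead. This proves (R1).

The kernels of $DS(z)$ decrease with $k$. If none is trivial, they share a nonzero vector $(\xi_0,\xi)$. Then $\xi_0\partial_qi+G\xi$ has zero Taylor series, hence vanishes on $\mathcal D$. As $G$ is invertible, we may take $\xi_0=1$. Thus $\partial_q\Psi=-G^{-1}\partial_qi=\xi$ everywhere. Periodicity forces $\xi=0$, so $\partial_qi\equiv0$ and every position is dead. This proves (R2).

Since $\Psi$ is not constant in $q$, it has a least period $P$. By (R2) and compactness, $S$ separates distinct points whose distance modulo $P$ is below some positive constant. The remaining pairs form a compact set modulo $P$. Suppose such a pair $z,z'$ is separated for no $k$. Then $i(z+\cdot)=i(z'+\cdot)$ near $0$. Inverting and continuing analytically,

$$\Psi(\cdot+q'-q,\cdot)=\Psi+\psi'-\psi\quad\text{on }\mathbb R\times B.$$

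As $\Psi(\cdot,0)$ is bounded, iteration gives $\psi'=\psi$. Hence $q'-q\in P\mathbb Z$, a contradiction. ∎

This applies to the quartic model of [1] on any current disc where its magnetization curves are smoothly invertible.

Notice that $k=1$ suffices for an unsaturated PMSM with $|L_d-L_q|I<\lambda$, even if $L_d=L_q$. Indeed, the first component $\lambda+(L_d-L_q)i_d$ of $\Phi$ is nonzero, which gives (R1). By (3), $\psi$ and then $M_\theta\phi_m=\psi-G^{-1}i$ are smooth functions of $S$, which gives (R2) and (R3).

## III. Model-free position estimation by voltage injection

### A. Signal injection and main result

Let $t_n:=n\varepsilon$. We apply

$$u(t)=\overline u_n+\widetilde u\,s(t/\varepsilon),\qquad t_n\le t<t_{n+1}.\tag{4}$$

The known vectors $\overline u_n$ may come from any control law, and the amplitude $\widetilde u>0$ is arbitrary. The signal $s$ is $1$-periodic with zero mean. It is constant on $N$ equal steps, with values among the signed basis vectors $\pm e_a$ of $\mathbb R^p$. The current is sampled at the multiples of $\varepsilon/N$.

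Given $U>0$ and an integer $m$, a *run* is a solution on a finite or infinite time interval starting at $0$ along which

$$|i|\le I,\qquad|\omega|\le U,\qquad|\overline u_n|\le U,$$

and each current sample is in error by at most $\varepsilon^{m+1}$.

**Theorem 1.** *Given $p$, $k$ and $\widetilde u$, there are an integer $m$, a signal $s$, and a causal estimator with sole parameter $\varepsilon$, with the following property. For every $k$-regular machine and every $U$ there are $C,\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$ and every run:*

*(a) there is a constant $\kappa'$ with $\bigl||\kappa'|-\sqrt J\bigr|\le C\varepsilon$ such that the output $\widehat q$ satisfies, throughout the run,*

$$\bigl|\widehat q(t)-\kappa'\bigl(\theta(t)-\theta(0)\bigr)\bigr|\le C\varepsilon;$$

*(b) the estimator stores at most $C\varepsilon^{-d}$ real numbers;*

*(c) if the machine is a sinusoidal PMSM and $i(0)=0$, a second output $\widehat\theta$ satisfies $|\widehat\theta(t)-\theta(t)|\le C\varepsilon$ modulo $2\pi$ for all $t\ge\varepsilon$.*

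*The constants depend on $r$ and $\tau$ only through bounds on finitely many derivatives.*

In other words:

- a regular machine can serve as its own incremental encoder, with a gain that is unknown but fixed during the run;
- the error grows neither with time nor with the number of turns;
- no saliency and no minimum speed are required.

The proof takes up the rest of this section.

### B. Demodulation at any order

With $x:=(t,q,v,\psi)$, the system reads $\dot x=f+\sum_au_ag_a$, where

$$f:=\partial_t+v\partial_q-(\partial_qH+\tau/\kappa)\partial_v-r\cdot\partial_\psi,\qquad g_a:=\partial_{\psi_a}.$$

A *word* $W$ is a product of $|W|$ operators taken among $f,g_1,\dots,g_p$. Each function $Wi$ is bounded along runs.

**Lemma 1.** *For every $m$ there is a signal $s$ such that, for $|W|\le m$, a machine-independent linear combination of the samples in $[t_n,t_{n+1}]$ equals*

$$Wi\bigl(x(t_n)\bigr)+\mathcal O(\varepsilon^{m+1-|W|}).$$

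*Proof.* Let $\mathcal A$ be the algebra of noncommutative polynomials in $Z_0,\dots,Z_p$, with terms of degree above $m$ set to zero. To a step on which $s=\pm e_a$, associate $\exp(Z_0\pm Z_a)\in\mathcal A$. The finite products of these elements span a unital subalgebra. It contains their logarithms, which are finite sums, so it is all of $\mathcal A$.

We choose successive steps $F_1,F_2,\dots$ so that the partial products $F_1\cdots F_j$, $j\ge0$, span $\mathcal A$. Suppose those obtained so far span a proper subspace. The last one is invertible, so its continuations span $\mathcal A$, and one of them leaves that subspace. Append the corresponding steps. This ends after finitely many rounds. Finally append the opposite of each step, so that $s$ has zero mean.

Put $X_0:=f+\sum_a\overline u_{n,a}g_a$ and $X_a:=\widetilde ug_a$. Define a linear map on $\mathcal A$ by

$$\ell(Z_{a_1}\cdots Z_{a_l}):=(\varepsilon/N)^l\,X_{a_1}\cdots X_{a_l}i\bigl(x(t_n)\bigr).$$

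Taylor's formula, applied step by step along the run, gives

$$i(t_n+j\varepsilon/N)=\ell(F_1\cdots F_j)+\mathcal O(\varepsilon^{m+1}).$$

Each monomial is a fixed combination of the partial products. The same combination of the samples gives its image under $\ell$ up to $\mathcal O(\varepsilon^{m+1})$. It remains to divide by $(\varepsilon/N)^l$ and to express $f$ and the $g_a$ in terms of the $X_a$, with known bounded coefficients. ∎

### C. Differentiating with respect to the rotor position

Let $c$ be a constant unit vector of the same size as $b$. We work on the open set where $c^Tb>0$ and $DS$ is injective. A function of $x$ is *computable* if it is given there by a machine-independent formula in $c$ and finitely many $Wi$, using arithmetic operations and square roots. By the chain rule, $f$ and the $g_a$ preserve computability.

**Lemma 2.** *All partial derivatives of $i(q,\psi)$ are computable. So are $v$, the acceleration $\gamma:=fv$, and $f\gamma$.*

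*Proof.* Applying the $g_a$ to $i$ shows that $G$ and $\Lambda$ are computable. Write $b_\alpha:=\partial_q\partial_\psi^\alpha H$. Since $\tau$ does not depend on $\psi$,

$$[f,g_a]=b_{e_a}\partial_v+(\partial_{\psi_a}r)\cdot\partial_\psi.$$

As $i$ does not depend on $v$, the vector $\partial_{\psi_a}r=G^{-1}[f,g_a]i$ is computable. Subtracting the last term, we see that $b_{e_a}\partial_v$ preserves computability. Since $[g_a,b_\alpha\partial_v]=b_{\alpha+e_a}\partial_v$, so does every operator $Y_\alpha:=b_\alpha\partial_v$ with $|\alpha|\ge1$.

Let $\varphi$ be a computable function of $(q,\psi)$ alone. Then $f\varphi=v\partial_q\varphi-r\cdot\partial_\psi\varphi$, hence

$$Y_\alpha f\varphi=b_\alpha\,\partial_q\varphi.\tag{5}$$

Taking for $\varphi$ the components of $\Lambda$ shows that $\Gamma:=bb^T$ is computable, by a formula not involving $c$. Since $c^Tb=\sqrt{c^T\Gamma c}$, (5) yields

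$$\partial_q\varphi=\frac{1}{\sqrt{c^T\Gamma c}}\sum_{1\le|\alpha|\le k}c_\alpha Y_\alpha f\varphi.\tag{6}$$

Thus $\partial_q\varphi$ is again a computable function of $(q,\psi)$, and the first claim follows by induction.

Finally $fS=DS\,(v,-r)$. Multiplying by $(DS^TDS)^{-1}DS^T$ shows that $v$ is computable, hence so are $fv$ and $ffv$. ∎

Physically, a flux pulse changes the speed in proportion to $\partial_\psi T$, and the ensuing displacement changes the current in proportion to $\partial_\theta i$. By (2) these two coefficients are opposite. The measured product is therefore a square, whose root can be taken without a model.

The estimator uses the derivatives of $S$ up to order $4d-1$, together with $\Gamma$, $b$, $v$, $\gamma$ and $f\gamma$. Let $m_0$ be the greatest word length in their formulas. It depends only on $p$ and $k$. We take $m:=m_0+4d-1$, so that Lemma 1 provides every required $Wi$ up to $\mathcal O(\varepsilon^{4d})$.

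The only quantities inverted or placed under a root are $\det G$, $c^T\Gamma c$ and $\det(DS^TDS)$. By (R1) and (R2), they are bounded away from zero on $\mathcal Z$ when $c^Tb\ge|b|/2$. Under this condition the formulas return their exact values at $x(t_n)$ up to $\mathcal O(\varepsilon^{4d})$.

It remains to choose $c$. In period $0$, normalize the largest column of the estimate of $\Gamma$. This gives $c=\pm b/|b|+\mathcal O(\varepsilon)$. Changing the sign of $\kappa$ changes that of $b$ and preserves $\Gamma$, and we fix $\kappa$ so that the sign is $+$. In each later period, normalize the previous estimate of $b$. As $b$ changes by $\mathcal O(\varepsilon)$ per period, $c^Tb\ge|b|/2$ holds at every $t_n$ by induction. No error accumulates here, since the exact values do not depend on $c$.

### D. Position estimation without drift

Write $z_n=(q_n,\psi_n):=z(t_n)$. Let $\langle\cdot\rangle$ denote a representative modulo $P$ of least absolute value, and let $\operatorname{dist}$ be the distance modulo $(P,0)$. By (R2), (R3) and compactness, there is $C_1$ such that on $\mathcal Z$

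$$C_1^{-1}\operatorname{dist}(z,z')\le|S(z)-S(z')|\le C_1\operatorname{dist}(z,z').\tag{7}$$

Period $n$ provides a polynomial $Q_n$ of degree $4d-1$. Its coefficients are within $\mathcal O(\varepsilon^{4d})$ of the Taylor coefficients of $\xi\mapsto S(z_n+\xi)$. Let $\xi_{jn}$ be the first component of a minimizer of

$$|Q_j(\xi)-Q_n(0)|\quad\text{over }|\xi|\le\sqrt\varepsilon.$$

We claim that

$$\operatorname{dist}(z_j,z_n)=\mathcal O(\varepsilon)\quad\Longrightarrow\quad\xi_{jn}=\langle q_n-q_j\rangle+\mathcal O(\varepsilon^{4d}).\tag{8}$$

Indeed, $\xi^*:=(\langle q_n-q_j\rangle,\psi_n-\psi_j)$ is admissible and has residual $\mathcal O(\varepsilon^{4d})$ by Taylor's formula. The minimizer does at least as well. On the ball, $DQ_j=DS(z_j)+\mathcal O(\sqrt\varepsilon)$, so (R2) gives $|\xi-\xi^*|=\mathcal O(|Q_j(\xi)-Q_j(\xi^*)|)$. This proves (8).

Summing the increments $\xi_{n-1,n}$ would give an error bound growing with time. Instead, the estimator sets $\zeta_0=\widehat q_0=0$, stores $(Q_0,\zeta_0)$, and proceeds as follows for $n\ge1$.

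1. Find a stored index $j=j(n)$ minimizing $|Q_j(0)-Q_n(0)|$, and set $\zeta_n:=\zeta_j+\xi_{jn}$. If this minimum exceeds $\varepsilon$, store $(Q_n,\zeta_n)$.
2. Compute the jump $\Delta_n:=\zeta_{n-1}+\xi_{n-1,n}-\zeta_n$. As long as no jump has exceeded $\sqrt\varepsilon$ in absolute value, output $\widehat q_n:=\zeta_n$.
3. Call $\Delta_*$ the first jump that exceeds $\sqrt\varepsilon$ in absolute value. From that period on, round $\Delta_n/\Delta_*$ to the nearest fraction with denominator at most $\varepsilon^{-d}$. Keep the running sum $\rho_n$ of these fractions, and output $\widehat q_n:=\zeta_n+\rho_n\Delta_*$.

*The memory is bounded.* The stored values $Q_j(0)$ are more than $\varepsilon$ apart. By (7), the stored points $z_j$ are at least $\varepsilon/(2C_1)$ apart in a bounded part of a $d$-dimensional cylinder. Hence there are $\mathcal O(\varepsilon^{-d})$ of them, which proves (b).

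*Step 1 finds the position modulo $P$.* After period $n-1$, some stored $Q_j(0)$ lies within $\varepsilon$ of $Q_{n-1}(0)$. Since $z_n-z_{n-1}=\mathcal O(\varepsilon)$, the minimum in step 1 is $\mathcal O(\varepsilon)$. By (7), $\operatorname{dist}(z_{j(n)},z_n)=\mathcal O(\varepsilon)$, so (8) applies. Define

$$\overline q_0:=0,\qquad \overline q_n:=\overline q_{j(n)}+\langle q_n-q_{j(n)}\rangle.$$

The chain $n,j(n),j(j(n)),\dots,0$ is strictly decreasing, and all its terms after the first are stored. It thus has $\mathcal O(\varepsilon^{-d})$ links, however large $n$ is. Summing along it gives

$$q_n=\overline q_n+w_nP\ \ (w_n\in\mathbb Z),\qquad\overline q_n=\mathcal O(\varepsilon^{1-d}),\qquad\zeta_n=\overline q_n+\mathcal O(\varepsilon^{3d}).\tag{9}$$

*Steps 2 and 3 count the turns exactly.* By (8) and (9),

$$\Delta_n=(w_n-w_{n-1})P+\mathcal O(\varepsilon^{3d}),\qquad w_n-w_{n-1}=\mathcal O(\varepsilon^{1-d}).$$

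Hence $\Delta_*$ appears precisely when $w_n$ first takes a nonzero value $w_*$, and $|w_*|\le\varepsilon^{-d}$. From then on

$$\frac{\Delta_n}{\Delta_*}=\frac{w_n-w_{n-1}}{w_*}+\mathcal O(\varepsilon^{2d+1}).$$

Distinct fractions with denominators at most $\varepsilon^{-d}$ differ by at least $\varepsilon^{2d}$. The rounding is therefore exact, and $\rho_n=w_n/w_*$.

Set $\chi:=\Delta_*/(w_*P)=1+\mathcal O(\varepsilon^{3d})$, or $\chi:=1$ if no such jump occurs during the run. Both before and after the first such jump, $\widehat q_n=\zeta_n+\chi Pw_n$. By (9),

$$\widehat q_n-\chi q_n=\zeta_n-\chi\overline q_n=\mathcal O(\varepsilon^{2d+1}).\tag{10}$$

The causal output is $\widehat q(t):=\widehat q_{n-1}$ on $[t_n,t_{n+1})$, and $0$ on the first period. The delay costs $\mathcal O(\varepsilon)$. This proves (a) with $\kappa':=\chi\kappa$.

### E. The absolute angle of the sinusoidal PMSM

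Relation (3) reads $Vi=\mathcal Ki$, where $V:=\kappa\partial_q+(\mathcal K\psi)\cdot\partial_\psi$. We have $[V,\partial_q]=0$ and $[V,\partial_{\psi_a}]=-(\mathcal Ke_a)\cdot\partial_\psi$. Differentiating (3) repeatedly thus gives $VS=AS$, for a constant matrix $A$ depending only on $k$. Since also $VS=DS\,(\kappa,\mathcal K\psi)$,

$$\begin{pmatrix}\kappa\\ \mathcal K\psi\end{pmatrix}=(DS^TDS)^{-1}DS^TAS.\tag{11}$$

The inertia, the orientation and the total flux are therefore obtained from a single period, up to $\mathcal O(\varepsilon^{4d})$.

If $i(0)=0$, then $\psi(0)=M_{\theta(0)}\phi_m$. The first period thus provides estimates $\widehat\kappa$ and $\widehat\theta_0$ of $\kappa$ and $\theta(0)$, polarity included. Here $P=2\pi|\kappa|$, so (9) gives

$$\widehat\theta_n:=\widehat\theta_0+\zeta_n/\widehat\kappa=\theta(t_n)+\mathcal O(\varepsilon^{3d})\pmod{2\pi}.$$

With the same delay as above, this proves (c) and completes the proof of Theorem 1. ∎

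## IV. Model-free sensorless control

### A. Control law

Let $q_r(t)$ be a reference whose derivatives of orders $1$ to $4$ are bounded, and let $\sigma>0$ be any gain. With $\beta:=\partial_qi$ and $\Pi:=\mathrm{Id}-\beta\beta^T/|\beta|^2$, define

$$u^*:=\frac{f\gamma-\nu}{|\beta|^2}\,\beta-\frac{\Pi Gi}{I^2-|i|^2},\tag{12}$$

$$\nu:=q_r^{(3)}-3\sigma(\gamma-\ddot q_r)-3\sigma^2(v-\dot q_r)-\sigma^3(\widehat q-q_r).$$

The first term assigns the derivative of the acceleration. The second reduces the current without changing the torque. In (4) we take $\overline u_0:=0$, and for $n\ge1$ we let $\overline u_n$ be (12) evaluated with the estimates for time $t_{n-1}$. No motor parameter is used.

### B. Closed-loop behavior

Let $q^*$ be the solution of

$$\Bigl(\frac d{dt}+\sigma\Bigr)^3(q^*-q_r)=0$$

with the same initial position, velocity and acceleration as $q$. It converges exponentially to $q_r$. At rotor position $\theta$, this motion demands the torque

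$$T^*(t,\theta):=\kappa\ddot q^*(t)+\tau\bigl(t,\theta,\dot q^*(t)/\kappa\bigr).$$

Let $\mathcal C$ be the set of values taken by $T$ at those points of $\mathcal Z$ where either $\partial_\psi T=0$, or $|i|=I$ and $\partial_\psi T$ is parallel to $Gi$. These are the critical values of the torque as a function of the current, on the ball $|i|\le I$ and on its boundary.

**Theorem 2.** *Consider a $k$-regular machine with $|i(0)|<I$ and sample errors at most $\varepsilon^{m+1}$. Assume that, for both signs of $\kappa$, the values $T^*(t,\theta)$ stay at a positive distance from $\mathcal C$. Then there is $C$ such that, for all small $\varepsilon$, the closed-loop solution exists for all $t\ge0$ and satisfies $|i|<I$, $|u|\le C$ and*

$$\bigl|\kappa'\bigl(\theta(t)-\theta(0)\bigr)-q^*(t)\bigr|+\bigl|\kappa'\omega(t)-\dot q^*(t)\bigr|\le C\varepsilon.$$

*Here $\kappa'$ is as in Theorem 1, and $q^*$ corresponds to the sign of $\kappa'$.*

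For example, the unsaturated PMSM has $T=i_q\bigl(\lambda+(L_d-L_q)i_d\bigr)$. If $|L_d-L_q|I<\lambda$, its only critical values are the extreme torques $\pm T_{\max}$ allowed by the current limit. The assumption then holds whenever $\sup|T^*|<T_{\max}$, and a position sensor would not allow a torque beyond $T_{\max}$. In particular, with $q_r=0$, a rotor initially at equilibrium is held within $\mathcal O(\varepsilon)$ forever against any such smooth load.

*Proof.* Let $h:=I^2-|i|^2$. Along (1),

$$\dot v=\gamma,\qquad\dot\gamma=f\gamma-\beta^Tu,\qquad\dot h=-2i^T\bigl(v\beta+G(u-r)\bigr).\tag{13}$$

Since $T=\kappa\gamma+\tau$, there is $\delta>0$ such that the conditions

$$|v-\dot q^*|\le\delta,\qquad|\gamma-\ddot q^*|\le\delta,\qquad h\ge0\tag{14}$$

keep $T$ at a fixed distance from $\mathcal C$. Recall that $\partial_\psi T=-\kappa\beta$. By compactness, under (14) the norm $|\beta|$ is bounded away from zero, and so is $|\Pi Gi|$ when $h$ is small.

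If moreover $h>0$ and $|\widehat q-q^*|\le2$, substituting $u=u^*$ in (13) gives

$$\dot\gamma=\nu,\qquad\dot h\ge\frac{2|\Pi Gi|^2}{h}-C_0,$$

for some constant $C_0$. Choose $\mu\in(0,h(0)/3]$ such that the last expression is at least $1$ for $0<h\le3\mu$. Let $\mathcal X$ be the set of states satisfying (14) and $h\ge\mu$. On $\mathcal X$, for $|\widehat q-q^*|\le2$, the function $u^*$ and its first derivatives are bounded. Let $U$ exceed by $1$ the bounds of $|u^*|$ and $|\omega|$. None of these constants depends on $\varepsilon$.

We prove by induction on $n$ that the state stays in $\mathcal X$ on $[0,t_n]$, and that

$$|\overline u_l|\le U,\qquad|\widehat q_{l-1}-q^*(t_{l-1})|\le1\qquad(1\le l<n).$$

This holds for $n=1$, since $\overline u_0=0$ and the initial state is interior to the constraints.

Assume it holds for $n$. The solution is then a run on $[0,t_n]$, so Section III applies. With $\chi$ as in (10), set

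$$E:=(\chi q-q^*,\ v-\dot q^*,\ \gamma-\ddot q^*).$$

For $1\le l<n$, the vector $\overline u_l$ is within $\mathcal O(\varepsilon)$ of $u^*$ evaluated at $x(t_l)$ with $\widehat q=\chi q_l$. Over one period $s$ has zero mean, and the coefficients of (13) vary by $\mathcal O(\varepsilon)$. Using also $\chi=1+\mathcal O(\varepsilon)$, we obtain

$$E(t_{l+1})=(\mathrm{Id}+\varepsilon A_\sigma)E(t_l)+\mathcal O(\varepsilon^2),$$

$$h(t_{l+1})\ge h(t_l)+\varepsilon/2\quad\text{if }h(t_l)\le3\mu,$$

where $A_\sigma$ is the companion matrix of $(X+\sigma)^3$.

Now $E(t_1)=\mathcal O(\varepsilon)$ and $\|(\mathrm{Id}+\varepsilon A_\sigma)^j\|=\mathcal O(e^{-\sigma j\varepsilon/2})$. Hence $E(t_l)=\mathcal O(\varepsilon)$ for $l\le n$, with a constant independent of $n$. As $h$ changes by $\mathcal O(\varepsilon)$ per period, we also get $h(t_n)\ge2\mu$.

It follows that $\widehat q_{n-1}-q^*(t_{n-1})=\mathcal O(\varepsilon)$ and $|\overline u_n|\le U$. At $t_n$ the constraints defining $\mathcal X$ hold with a fixed margin, so they still hold up to $t_{n+1}$. This closes the induction.

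The solution is thus a run on $[0,\infty)$. The same recursion, with the factor $\chi$ of this infinite run, gives $E=\mathcal O(\varepsilon)$ for all times. ∎

## V. Limits of the results

*The constant factor and the offset.* They cannot be removed from Theorem 1(a). For an integer $l\ne0$ and any $\theta_0$, substitute $\theta=l\theta'+\theta_0$ in (1) and (2). This gives a machine with inertia $l^2J$, load $l\tau$, and the same voltages and currents.

*The smoothness of the load.* A Lipschitz bound in time is not enough. Put $\theta':=\theta+\frac12\sin\theta$, and define a second machine by $H'(\theta',\psi):=H(\theta,\psi)$, with the same voltage drop and the same $J$. It is analytic without dead position whenever the first one is. Each run of the first machine gives a solution of the second, with identical voltages and currents, under the load

$$\tau'(t):=-\partial_{\theta'}H'-J\ddot\theta'.$$

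This is a smooth function of $(t,\theta,\omega,\psi)$ evaluated along the run. It is therefore bounded and Lipschitz in $t$, uniformly in $\varepsilon$. When $\theta$ goes from $0$ to $\pi/2$, $\theta'$ goes from $0$ to $(\pi+1)/2$. Hence no estimator satisfies (a) uniformly over loads with such a Lipschitz bound.

*The torque condition.* For a machine without magnets, the torque at zero current is critical. Theorem 2 then does not cover torque reversals, although Theorem 1 does.

*The size of the construction.* The order $m$ is large, $N$ is at least exponential in $m$, and the tolerated noise is $\varepsilon^{m+1}$. How large $k$ and how small $\varepsilon$ must be depends on the machine. We do not claim that the scheme can be implemented as it stands, and it has not been tested experimentally.

## VI. Conclusion

For analytic machines without dead position, under smooth loads and with accurate enough current samples, signal injection determines the rotor displacement up to a constant factor. It needs neither saliency nor a magnetic model, and the error remains small for all time. The same information suffices for position control away from critical torques. In this setting a saturation model such as that of [1] serves to reduce the injection order and the measurement accuracy required. The least accuracy with which one can do without such a model remains an open question.
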